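# The number of counts needed for an acceptable maximum–likelihood fit of Poisson data to a linear model in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear model fitted to Poisson data with the *Cash* statistic is acceptable only if it is non–negative on the whole support of the independent variables. This paper finds the probability that the likelihood equations have an acceptable solution when $M$ unbinned counts are recorded in a convex region of any dimension $d$. The parent intensity is assumed to be linear, and nowhere smaller than a fixed fraction of its mean.

The probability is given by an explicit Gaussian formula with an error of order at most $M^{-1/4}$, uniformly over all dimensions and regions, and the exponent $1/4$ is optimal. The number of counts required is of the order of a squared Gaussian width of the region, which lies between the orders $d^2$ and $d^2\ln d$. For uniform counts and large $d$, sharp transitions occur at $d^2$ for a ball, $6d^2/\pi$ for a box and $2d^2\ln d$ for a simplex. The proof rests on an Edgeworth expansion in total variation for the full vector of best–fit slopes. It gives normality for $M\gg d^{3/2}$, and the exponent $3/2$ cannot be lowered.

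**Keywords:** Probability; Maximum–likelihood methods; Cash statistic; Convex bodies; Edgeworth expansion

## 1. Introduction

Counting experiments are commonly fitted by minimizing the Cash statistic [11]. With a linear model, nothing in the likelihood equations prevents the best fit from becoming negative. Bonamente and Spence [8] called a solution *acceptable* when this does not happen. For one independent variable they showed that there is at most one such solution, and gave an algorithm to find it. They also examined how often it exists: in their simulations with uniform counts, 50 counts were always enough. The covariance matrix of the parameters was obtained in [7].

Counts are often recorded as a function of several variables, such as position, energy and time. The fitted model must then be non–negative on an entire region, including corners that receive few counts or none. It is natural to ask how many counts this takes, and how the answer depends on the shape of the region.

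Related work concerns different events. For one–parameter mixtures, which are also linear models, Battey, McCullagh and Xiang [3] study the probability of a boundary estimate when the parent is itself on the boundary. In logistic and log–linear regression, the existence of the estimator has a threshold proportional to the dimension [10, 19]. Acceptability turns out to require at least the square of the dimension.

This scale is a difficult one. The usual bound on the error of linearizing the estimator is $d/\sqrt M$ in standardized units, and it does not vanish when $M$ is of order $d^2$. Portnoy's normal approximation for estimators in exponential families [23] and general saddlepoint bounds [16, 26] are designed for $M\gg d^2$.

The best–fit slope is also the Lagrange multiplier of an empirical likelihood problem [21], which has been studied in growing dimension [12, 14]. The closest result is that of Shen and Xu [24]. For sub–Gaussian data with $M\gg d^{3/2}\ln M$, they localize the multiplier and prove that the scalar likelihood ratio is asymptotically normal. Acceptability depends instead on the joint distribution of all $d$ slopes.

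This paper considers unbinned counts in a convex body $K$, drawn from a linear parent whose minimum is at least $\rho>0$ times its mean. The main result, Theorem 5.2, is that the probability $P_{\rm acc}$ of an acceptable solution satisfies

$$
\left|P_{\rm acc}-P\big(\omega(G)\le\sqrt M\big)\right|\le C M^{-1/4}. \tag{1}
$$

Here $G$ is a standard Gaussian vector, $\omega$ is an explicit support function, and $C$ depends only on $\rho$. It is derived from Theorem 4.5, which gives the distribution of the slopes in total variation with a remainder of order $d/M+d^3/M^2$.

The proofs start from a formula for the density of an estimator, of the kind developed in [2, 25]. Linearization and Hoeffding decompositions are used as in [24]. Recent results on convex bodies [4, 13, 17, 20] make the estimates uniform in $K$.

Section 2 describes the data model, and Section 3 gives the exact distribution of the solution. Section 4 derives its expansion, Section 5 applies it to acceptability, and Section 6 discusses the results.

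## 2. Methods for the analysis of Poisson data in several variables

### 2.1 Data model and the Cash statistic

The data are the positions $X_1,\dots,X_M$ of the counts of a Poisson process in a convex body $K\subset\mathbb R^d$ of volume $|K|$, conditionally on the total $M$. The problem is invariant under affine changes of coordinates. It is therefore assumed that the uniform probability measure $\mu$ on $K$ has mean zero and identity covariance.

The linear model is $\lambda f_a(x)$, with $f_a(x)=1+a\cdot x$. This is the parameterization of [8], with the fiducial point moved to the centroid. The parent has slope $a_0$, so the $X_i$ are independent with law $f_0\,d\mu$, where $f_0\equiv f_{a_0}$. Throughout the paper it is assumed that

$$
f_0(x)\ge\rho>0\quad\text{for all }x\in K. \tag{2}
$$

Uniform counts correspond to $\rho=1$.

In the limit of narrow bins, and up to a model–independent term, the Cash statistic is

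$$
\mathcal C=2\lambda|K|-2M\ln\lambda-2\sum_{i=1}^M\ln f_a(X_i).
$$

Its derivatives vanish when $\lambda=M/|K|$ and

$$
\sum_{i=1}^M\frac{X_i}{1+a\cdot X_i}=0. \tag{3}
$$

Only solutions with $f_a(X_i)>0$ for all $i$ are relevant. Almost surely, there is exactly one such solution $\hat a$ if the origin is interior to the convex hull of the $X_i$, and none otherwise. This follows from the strict concavity of the log–likelihood (see [21]).

**Definition 2.1 (Acceptable solution).** The data have an acceptable solution if $\hat a$ exists and $f_{\hat a}\ge0$ on $K$. The probability of this event is $P_{\rm acc}$.

### 2.2 Properties of convex regions

The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $\rho$ and may change from line to line. The symbol $\|\cdot\|_p$ denotes an $L^p$ norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. The vector $G$ has the standard Gaussian law $\gamma_d$. The polar body of $K$ is $K^\circ=\{a: a\cdot x\le1\text{ on }K\}$.

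**Property 2.2 (Known results).**

(a) $K$ contains the unit ball, and $|x|\le d+1$ on $K$ [15].

(b) A centered log–concave variable with standard deviation $\sigma$ has mean absolute value at least $c\sigma$, and its density at $y$ is at most $C/(\sigma+|y|)$. Its $L^p$ norm is at most $Cp\sigma$ [9].

(c) A centered log–concave vector $\xi$ satisfies $\||\xi|\|_p\le C(E|\xi|+p\|\operatorname{Cov}\xi\|^{1/2})$ for all $p\ge1$ [22, 1].

(d) $|K|\ge c^d$ by the slicing theorem [17], and $|K||K^\circ|\le(C/d)^d$ by the Blaschke–Santaló inequality [9].

(e) $\operatorname{Var}_\mu(x^TAx)\le8\|A\|_{HS}^2$ for every symmetric matrix $A$ ([20]; see also [13]).

(f) $E\max_{x\in K}G\cdot x\le Cd\sqrt{\ln(d+1)}$ [4].

## 3. Maximum–likelihood solutions for the slopes of the linear model

### 3.1 Standardized equations

Define

$$
J=\int\frac{xx^T}{f_0(x)}\,d\mu,\qquad Z(x)=\frac{J^{-1/2}x}{f_0(x)},\qquad \theta=J^{1/2}(a-a_0),
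$$

so that $f_a/f_0=1+\theta\cdot Z$. The vectors $Z_i=Z(X_i)$ have mean zero and identity covariance, and $Z$ also denotes a generic copy of them. Equation (3) becomes

$$
\sum_{i=1}^M\frac{Z_i}{1+\theta\cdot Z_i}=0 .
$$

Its solution is $\hat\theta$, and $W=\sqrt M\,\hat\theta$. Any event involving $W$ is understood to include the existence of the solution. The solution is acceptable if and only if

$$
\omega(W)\le\sqrt M,\qquad\text{where }\ \omega(g)\equiv\max_{x\in K}\big(-g\cdot Z(x)\big). \tag{4}
$$

For uniform counts, $Z(x)=x$ and $\omega$ is the support function of $-K$.

**Property 3.1 (Moments of $Z$).** The information matrix satisfies $cI\le J\le I/\rho$. For all $p\ge1$ and every square–integrable scalar $\zeta$,

$$
\|u\cdot Z\|_p\le Cp|u|,\qquad \||Z|\|_p\le C(\sqrt d+p),\qquad |E\,\zeta Z|\le\|\zeta\|_2. \tag{5}
$$

The matrix $V\equiv E|Z|^2ZZ^T$ and the third moments satisfy

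$$
\|V\|\lesssim d,\qquad \operatorname{tr}V\ge d^2,\qquad E(Z_1\cdot Z_2)^3=\|EZ^{\otimes3}\|_{HS}^2\lesssim d. \tag{6}
$$

*Proof.* The upper bound on $J$ follows from (2). For a unit vector $e$, the Cauchy–Schwarz inequality gives $e^TJe\ge(\int|e\cdot x|\,d\mu)^2\ge c$.

By Property 2.2(a), $|a_0|\le1$, and so $\int f_0^2\,d\mu\le2$. An $L^p$ norm under the parent is therefore at most $\sqrt2$ times the $L^{2p}$ norm under $\mu$. The first two bounds of (5) now follow from Property 2.2(b,c), and the third is Bessel's inequality. The bounds on $V$ follow from Hölder's and Jensen's inequalities.

For the last bound it is enough to estimate the tensor $\int x^{\otimes3}f_0^{-2}d\mu$. Its $k$-th slice is $T_k+v_kI$, where

$$
T_k=\int(xx^T-I)\,x_kf_0^{-2}\,d\mu,\qquad v=\int xf_0^{-2}\,d\mu .
$$

Bessel's inequality gives $|v|\le\rho^{-2}$. By Property 2.2(e),

$$
\|T_k\|_{HS}^2=\int(x^TT_kx-\operatorname{tr}T_k)\,x_kf_0^{-2}\,d\mu\le\sqrt8\,\rho^{-2}\|T_k\|_{HS}.
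$$

Summing over $k$ completes the proof. ∎

### 3.2 Exact distribution of the solution

For fixed $\theta$, let $p_\theta$ be the density of $Y=Z/(1+\theta\cdot Z)$, restricted to the event $1+\theta\cdot Z>0$. The map $z\mapsto z/(1+\theta\cdot z)$ has Jacobian $(1+\theta\cdot z)^{-d-1}$. With $a=a_0+J^{-1/2}\theta$, it follows that

$$
p_\theta(y)=\frac{\det J^{1/2}}{|K|}\,f_0(x)f_a(x)^{d+1}\qquad\text{at }\ y=\frac{J^{-1/2}x}{f_a(x)},\quad x\in K. \tag{7}
$$

**Lemma 3.2 (Joint density).** Let $M>d$ and $Y_i=Z_i/(1+\hat\theta\cdot Z_i)$. On the event that $\hat\theta$ exists, $(\hat\theta,Y_1,\dots,Y_{M-1})$ has density

$$
\det\Big(\sum_{i=1}^My_iy_i^T\Big)\prod_{i=1}^Mp_\theta(y_i),\qquad y_M\equiv-\sum_{i<M}y_i. \tag{8}
$$

*Proof.* Suppose that the $y_i$ span $\mathbb R^d$ and that $\theta\cdot y_i<1$ for all $i$, and set $z_i=y_i/(1-\theta\cdot y_i)$. By uniqueness of the solution, this defines a bijection onto the datasets $(z_1,\dots,z_M)$ whose convex hull has the origin in its interior.

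Pass first to the coordinates $(\theta,z_1,\dots,z_{M-1})$, with Jacobian $\prod_{i<M}(1+\theta\cdot z_i)^{d+1}$. At fixed $z_i$ one has $\partial y_i/\partial\theta=-y_iy_i^T$. Differentiating $\sum y_i=0$ therefore gives

$$
\left|\det\frac{\partial z_M}{\partial\theta}\right|=(1+\theta\cdot z_M)^{d+1}\det\sum_{i=1}^M y_iy_i^T .
$$

Multiplying the two Jacobians by the density of the data gives (8). ∎

## 4. Analytical properties of the maximum–likelihood solution

The determinant is the only factor of (8) that is not a product over the counts. It will be bounded in Section 4.1 by such a product, and the resulting convolution is evaluated in Section 4.2. Only upper bounds are needed, since a lower bound for an event follows from an upper bound for its complement.

Define

$$
\varepsilon=\frac dM,\qquad \delta=\frac{d^{3/2}}M,\qquad \eta=\sqrt\varepsilon+\delta,\qquad m=\frac{E|Z|^4}{2M},\qquad R=C_0(\sqrt d+\ln M),
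$$

where $C_0$ is a large constant. Three small constants $r_0$, $r_1$ and $\eta_0$, depending only on $\rho$, are chosen in this order in the proofs. Sections 4.1 and 4.2 assume that $\eta\le\eta_0$. In particular, $M$ is large, $\varepsilon\le M^{-1/3}$, $1/M\le\eta^2$, and $R/\sqrt M$ is small.

### 4.1 Location of the solution and curvature of the likelihood

An overline denotes an average over $i=1,\dots,M$. Let

$$
A_i=Z_iZ_i^T-I,\qquad B=\overline A,\qquad \tau_i=\overline Z\cdot Z_i,\qquad \beta_i=Z_i^TBZ_i,
$$

$$
N=|B\overline Z|+\big(\overline{\tau^4}\big)^{1/2},\qquad U=\overline{\beta\tau}.
$$

**Property 4.1 (Sample moments).** The following estimates hold:

$$
\|\tau_1\|_{12}\lesssim\sqrt\varepsilon,\qquad \|N\|_2\lesssim\varepsilon,\qquad \varepsilon\|\beta_1\|_2\lesssim\eta^2, \tag{9}
$$

$$
\|\operatorname{tr}B^2-2m\|_2+\|\operatorname{tr}B^3\|_2+E\operatorname{tr}B^4+\|U\|_2\lesssim\eta^2. \tag{10}
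$$

*Proof.* By (5), in any fixed $L^p$ a factor $|Z_i|^2$ has norm $\lesssim d$, and a factor $Z_i\cdot Z_j$ with $i\ne j$ has norm $\lesssim\sqrt d$. These two bounds give the norms of all the kernels below.

Call a kernel *centered* in an argument if its mean over that argument vanishes. Consider the sum, over distinct indices, of a kernel with $n\le3$ arguments and $L^2$ norm $\kappa$. If the kernel is centered in $j$ arguments, orthogonality bounds the norm of the sum by $CM^{n-j/2}\kappa$. If the kernel only has mean zero, the bound is $CM^{n-1/2}\kappa$.

*Proof of (9).* In $\tau_1$ and $\beta_1$, separate the contribution of the first count and condition on $Z_1$. The Marcinkiewicz–Zygmund inequality gives $\|\tau_1\|_{12}\lesssim\varepsilon+\sqrt\varepsilon$ and $\|\beta_1\|_2\lesssim d^2/M+d/\sqrt M$.

In $M^2B\overline Z=\sum A_iZ_j$, the off–diagonal kernel is centered in both arguments and has norm $\lesssim d$. The diagonal kernel $(|Z_1|^2-1)Z_1$ has norm $\lesssim d^{3/2}$, and its mean has length $\lesssim d$ by (5). Hence $\||B\overline Z|\|_2\lesssim\varepsilon$, and (9) follows.

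*Proof of (10).* Note that $\eta^2=d/M+2d^2/M^{3/2}+d^3/M^2$.

In $M^2\operatorname{tr}B^2$, the diagonal kernel has mean $E|Z|^4-d$ and norm $\lesssim d^2$. The off–diagonal kernel is centered in both arguments and has norm $\lesssim d$. This gives the first term.

In $M^3\operatorname{tr}B^3$, the kernel $\operatorname{tr}A_1A_2A_3$ is centered in three arguments and has norm $\lesssim d^{3/2}$. The kernel $\operatorname{tr}A_1^2A_2$ is centered in its second argument and has norm $\lesssim d^2$. The kernel $\operatorname{tr}A_1^3$ has norm $\lesssim d^3$. The total is $\lesssim M^{3/2}d^2+Md^3$.

In $M^4E\operatorname{tr}B^4$, terms with an index that appears once vanish. There remain $M$ terms $\lesssim d^4$, and at most $3M^2$ terms bounded by $E\operatorname{tr}A_1^2A_2^2=\operatorname{tr}(V-I)^2\lesssim d^3$.

Finally, $M^3U=\sum_{i,j,k}(Z_i^TA_jZ_i)(Z_i\cdot Z_k)$ splits into five parts.

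- *Distinct indices.* The mean over $Z_i$ has norm $\lesssim d$ by the last bound of (5), and it is centered in $Z_j$ and $Z_k$. The remainder is centered in all three arguments, with norm $\lesssim d^{3/2}$. The contribution is $\lesssim M^2d+M^{3/2}d^{3/2}$.
- *$j=k\ne i$.* The kernel has mean $E(Z_1\cdot Z_2)^3\lesssim d$ by (6), and norm $\lesssim d^{3/2}$. The same bound results.
- *$i=k\ne j$.* The kernel is centered in $Z_j$ and has norm $\lesssim d^2$. The contribution is $\lesssim M^{3/2}d^2$.
- *$i=j\ne k$.* The mean over $Z_i$ has norm $\lesssim d^2$ by (5), and it is centered in $Z_k$. The remainder is centered in both arguments, with norm $\lesssim d^{5/2}$. The contribution is $\lesssim M^{3/2}d^2+Md^{5/2}$.
- *$i=j=k$.* The contribution is $\lesssim Md^3$.

Each part is $\lesssim M^3\eta^2$. ∎

**Lemma 4.2 (Location and curvature).** There is an event $\Omega$, with $P(\Omega^c)\lesssim\eta^2$, on which $\hat\theta$ exists and

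$$
|\hat\theta|\le r_1,\qquad |\hat\theta\cdot Z_i|\le\tfrac12,\qquad |Z_i|^2\le M\quad\text{for all }i.
$$

Moreover, there is a variable $\mathcal R\ge0$, with $E\mathcal R\lesssim\eta^2$, such that on $\Omega$ the matrix $H=\overline{YY^T}$ satisfies

$$
\ln\det H\le\operatorname{tr}H-d-m+\mathcal R. \tag{11}
$$

*Proof.* Let $\Omega$ be the event on which

$$
\|B\|\le\tfrac12,\quad \max_i|Z_i|\le R,\quad \max_i|\tau_i|\le\tfrac14,\quad |\overline Z|\le\frac{r_1}2,\quad N\le\frac{r_1}{40R}.
$$

Apply Markov's inequality, using Property 4.1 and (5) with $p=2\ln M$. The five conditions fail with probabilities at most of order $E\operatorname{tr}B^4$, $1/M$, $M\varepsilon^6$, $\varepsilon$ and $\varepsilon^2R^2$. All of these are $\lesssim\eta^2$.

On $\Omega$, the gradient of the function $\overline{\ln(1+\theta\cdot Z)}$ at $\theta=\overline Z$ is

$$
-B\overline Z+\frac1M\sum_i\frac{Z_i\tau_i^2}{1+\tau_i}.
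$$

Its length is at most $2N$, because $\|I+B\|\le3/2$. Within a distance $1/(4R)$ of $\overline Z$, all the $|\theta\cdot Z_i|$ are at most $1/2$, and the Hessian is at most $-\frac29I$. Since $9N<1/(4R)$, there is a critical point with $|\hat\theta-\overline Z|\le9N$. This proves the first statement.

Write $t_i=\hat\theta\cdot Z_i$ and $H=I+B+\Delta$. Since $H$ and $I-B$ are positive definite, $\ln\det((I-B)H)\le\operatorname{tr}((I-B)H)-d$. Expanding $\ln\det(I-B)$ gives

$$
\ln\det H-\operatorname{tr}H+d\le-\tfrac12\operatorname{tr}B^2+\tfrac13\operatorname{tr}B^3+C\operatorname{tr}B^4-\operatorname{tr}B\Delta .
$$

Now $(1+t_i)^{-2}-1=-2\tau_i+O(|t_i-\tau_i|+\tau_i^2)$, and $\overline{(t-\tau)^2}\lesssim N^2$. Hence

$$
\operatorname{tr}B\Delta=\frac1M\sum_i\beta_i\big[(1+t_i)^{-2}-1\big]=-2U+O\Big(N\big(\overline{\beta^2}\big)^{1/2}\Big).
$$

Equations (9) and (10) complete the proof. ∎

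### 4.2 The Fourier transform of the weighted score

For $\theta,u,z\in\mathbb R^d$, set

$$
t=\theta\cdot z,\qquad s=u\cdot z,\qquad b=|z|^2/M,\qquad D=\{|t|\le\tfrac12,\ b\le1\}.
$$

With $y=z/(1+t)$, define the weighted density

$$
q_\theta(y)=1_D\exp\big(\theta\cdot y+|y|^2/M-\varepsilon\big)\,p_\theta(y).
$$

Its Fourier transform is

$$
\psi(\theta,u)=E[1_DF],\qquad F=\exp\left(\frac{t+is}{1+t}+\frac b{(1+t)^2}-\varepsilon\right),
$$

where the expectation is over $z=Z$. The correction to the normal distribution will be the polynomial

$$
Q(g)=\frac{E\big[(g\cdot Z)^3-3|Z|^2\,g\cdot Z\big]}{6\sqrt M}+\frac{g^TVg-\operatorname{tr}V}{2M}. \tag{12}
$$

**Property 4.3 (Expansion of $\psi$).** Let $\Gamma=(g,h)=\sqrt M(\theta,u)$, $r=|\Gamma|/\sqrt M$ and $\sigma=r+\sqrt\varepsilon$. There is a real polynomial $\Pi(\Gamma)$ of degree at most five such that, for $r\le r_0$,

$$
M\ln|\psi|=-\tfrac12|\Gamma|^2+m+\Pi+O(M\sigma^6),\qquad |m+\Pi|\lesssim M\sigma^3,\qquad \|\nabla^2\Pi\|\lesssim\sigma. \tag{13}
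$$

When $\Gamma$ has law $\gamma_{2d}$, and $E_h$ denotes the mean over $h$,

$$
\|\Pi\|_2\lesssim\eta,\qquad \|E_h\Pi-Q\|_2\lesssim\eta^2. \tag{14}
$$

*Proof.* Give weight one to $t$ and $s$, and weight two to $b$ and $\varepsilon$. Let $F_k$ be the part of weight $k$ in the Taylor series of $F$. For every $z$,

$$
\Big|1_DF-\sum_{k\le5}F_k\Big|\lesssim\big(|t|+|s|+\sqrt b+\sqrt\varepsilon\big)^6 .
$$

This is Taylor's theorem when the bracket is at most $1/2$. Otherwise it holds because $1_DF$ is bounded. By (5), the expectation of the right side is $\lesssim\sigma^6$.

Direct expansion gives $F_1=t+is$, $F_2=-\frac12(t^2+s^2)+b-\varepsilon$, and

$$
\operatorname{Re}F_3=\frac{t^3}6+\frac{ts^2}2-(b+\varepsilon)t,
$$

$$
\operatorname{Re}F_4=\frac{t^4-6t^2s^2+s^4}{24}+bt^2-\frac{(b-\varepsilon)(t^2+s^2)}2+\frac{(b-\varepsilon)^2}2 .
$$

Since $EF_1=0$ and $EF_2=-r^2/2$, for small $\sigma$ one has

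$$
\ln|\psi|=-r^2/2+L_3+L_4+L_5+O(\sigma^6),
$$

where

$$
L_3=E\operatorname{Re}F_3,\qquad L_4=E\operatorname{Re}F_4-\frac{r^4}8,\qquad L_5=E\operatorname{Re}F_5+\frac{r^2L_3}2 .
$$

By (5), for $j\le2$ the $j$-th derivative of $L_k$ with respect to $(\theta,u)$ has norm $\lesssim\sigma^{k-j}$. Thus (13) holds with $\Pi=M(L_3+L_4+L_5)-m$.

Let $\Gamma$ now be Gaussian. The Gaussian Poincaré inequality bounds the standard deviation of $ML_4$ by $C\delta$, and that of $ML_5$ by $C\delta\sqrt\varepsilon$. The polynomial $L_5$ is odd, and so $\|ML_5\|_2\lesssim\eta^2$.

Write $H_k(g;z)=|z|^k\,\mathrm{He}_k(g\cdot z/|z|)$, where $\mathrm{He}_k$ is the Hermite polynomial. Then $E\,H_k(G;z)H_k(G;z')=k!\,(z\cdot z')^k$, and

$$
ML_3=\frac1{\sqrt M}\,E\left[\frac{H_3(g;Z)}6+\frac{H_1(g;Z)H_2(h;Z)}2\right].
$$

This has norm $\lesssim\sqrt\varepsilon$ by (6), and its mean over $h$ is the first term of (12).

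For the quartic term, use $E_hs^2=b$, $E_hs^4=3b^2$ and $E_hr^4=(|\theta|^2+\varepsilon)^2+2\varepsilon/M$. These give

$$
E_h(ML_4)-m=\frac{g^TVg-\operatorname{tr}V}{2M}+\frac{E\,H_4(g;Z)}{24M}-\frac{(|g|^2-d)^2}{8M}-\frac\varepsilon4 .
$$

The last three terms have norm $\lesssim\varepsilon$, since $E(Z_1\cdot Z_2)^4\lesssim d^2$. In particular, $ML_4-m$ has mean $O(\varepsilon)$. Both parts of (14) follow. ∎

**Lemma 4.4 (Bound on the inversion integral).** For every Borel set $S\subset\mathbb R^d$,

$$
\frac{e^{-m}}{(2\pi)^d}\int_{g\in S,\ |g|\le r_1\sqrt M}\int_{\mathbb R^d}\left|\psi\Big(\frac g{\sqrt M},\frac h{\sqrt M}\Big)\right|^Mdh\,dg\le\int_S(1+Q)\,d\gamma_d+C\eta^2 .
$$

*Proof.* The integral is divided into three regions.

(a) *The region $|\Gamma|\le R$.* Here $M\sigma^6\lesssim R^6/M^2\lesssim\eta^2$. The integrand is therefore $e^{\Pi+O(\eta^2)}$ times the density of $\gamma_{2d}$.

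Let $\nu$ be $\gamma_{2d}$ conditioned on this ball, whose complement has measure at most $M^{-2}$. Because the ball is convex, $\nu$ satisfies the Gaussian logarithmic Sobolev inequality. This gives Gaussian concentration for Lipschitz functions [18], and also the inequality of Bobkov and Götze [6],

$$
\int e^{\phi-\int\phi\,d\nu}\,d\nu\le\int e^{|\nabla\phi|^2}\,d\nu .
$$

By (13), $|\nabla\Pi|$ has a small Lipschitz constant on the ball. Its mean is $\lesssim\eta$, since $\||\nabla\Pi|\|_2^2\le5\|\Pi\|_2^2$. Hence $\int e^{4|\nabla\Pi|^2}d\nu\lesssim1$, and the choice $\phi=\pm2\Pi$ gives $\int e^{2|\Pi|}d\nu\lesssim1$.

Hypercontractivity gives $\|\Pi\|_4\lesssim\eta$. From $|e^\Pi-1-\Pi|\le\Pi^2e^{|\Pi|}$ it then follows that

$$
\int|e^\Pi-1-\Pi|\,d\nu\lesssim\eta^2 .
$$

This region thus contributes at most $\int_{S\times\mathbb R^d}(1+\Pi)\,d\gamma_{2d}+C\eta^2$. By (14), this is at most $\int_S(1+Q)\,d\gamma_d+C\eta^2$.

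(b) *The region $R<|\Gamma|\le r_0\sqrt M$.* One has $M\sigma^3\le2\sigma(|\Gamma|^2+d)$. For small $r_0$ and $\eta_0$, Equation (13) therefore gives $M\ln|\psi|\le-|\Gamma|^2/4+d$. The contribution is at most $(4e)^de^{-R^2/8}\le1/M$.

(c) *The region $|\Gamma|>r_0\sqrt M$.* Take $r_1\le r_0/2$, so that $|u|\ge r_0/2$, and let $e=u/|u|$. By Chebyshev's inequality, for a large constant $C_1$ the set

$$
K'=\{x\in K:\ |\theta\cdot Z(x)|\le\tfrac12,\ \ f_a(x)\le C_1,\ \ |e\cdot Z(x)|\le C_1\}
$$

has $\mu(K')\ge1/2$. On this set $|e\cdot Y|\le2C_1$, and $e\cdot Y=v\cdot x/f_a(x)$ with $v=J^{-1/2}e$.

For real $y$, the inequality $|e\cdot Y-y|\le\xi$ implies $|(v-ya)\cdot x-y|\le C_1\xi$. Let $\xi\to0$ and use Property 2.2(b). The image of $\mu|_{K'}$ under $e\cdot Y$ is then seen to have density at most $C/(|v-ya|+|y|)$ at $y$. This is bounded, because $|v|\ge c$ and $|a|\le C$.

By (2), the law of $e\cdot Y$ on $\{|t|\le1/2\}$ thus has a component of mass at least $\rho/2$, with bounded density and bounded support. At frequencies above $r_0/2$, such a component cannot concentrate near a single phase. Hence

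$$
\big|E\,1_{\{|t|\le1/2\}}\,e^{iu\cdot Y}\big|\le1-2c_1,
$$

where $c_1>0$ depends only on $r_0$ and $\rho$. This expectation differs from $\psi$ by $O(r_1+\sqrt\varepsilon)$, so $|\psi|\le1-c_1$ when $r_1$ and $\eta_0$ are small.

By (7) and Property 2.2(a,d), $q_\theta\le(CM)^{3d}$. Plancherel's theorem then gives $\int|\psi|^2du\le(CM)^{3d}$. The contribution of this region is at most $(CM)^{4d}(1-c_1)^{M-2}$, which is $\lesssim1/M$ since $d\le M^{2/3}$. ∎

### 4.3 Distribution of the best–fit slopes

**Theorem 4.5 (Expansion in total variation).** Under assumption (2), for all $d$, $K$, $M$ and all Borel sets $S\subset\mathbb R^d$,

$$
\left|P(W\in S)-\int_S(1+Q)\,d\gamma_d\right|\le C\left(\frac dM+\frac{d^3}{M^2}\right).
$$

*Proof.* By (6), $\|Q\|_2\lesssim\eta$ for all $d$ and $M$. The statement is therefore trivial for $\eta>\eta_0$. Otherwise, Lemma 4.2 and the inequality $1\le e^{-\mathcal R}+\mathcal R$ give

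$$
P(W\in S)\le C\eta^2+e^{-m}\,E\left[1_\Omega\,1_{\{W\in S\}}\frac{e^{\operatorname{tr}H-d}}{\det H}\right].
$$

Evaluate the expectation with Lemma 3.2. The determinant in (8) is $M^d\det H$, and $\sum y_i=0$ implies that

$$
e^{\operatorname{tr}H-d}=\prod_{i=1}^M\exp\big(\theta\cdot y_i+|y_i|^2/M-\varepsilon\big).
$$

The expectation is therefore at most

$$
M^d\int_{\sqrt M\theta\in S,\ |\theta|\le r_1}q_\theta^{*M}(0)\,d\theta ,
$$

where $q_\theta^{*M}$ is the $M$-fold convolution. Since $q_\theta$ is bounded and integrable, Fourier inversion gives $q_\theta^{*M}(0)\le(2\pi)^{-d}\int|\psi|^Mdu$. Lemma 4.4 now yields

$$
P(W\in S)\le\int_S(1+Q)\,d\gamma_d+C\eta^2 .
$$

The lower bound follows by applying this to the complement of $S$. Indeed, $\int Q\,d\gamma_d=0$, and $W$ exists with probability at least $1-C\eta^2$. ∎

**Corollary 4.6 (Range of the normal approximation).** Under assumption (2),

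$$
c\,\delta-C\eta^2\le\sup_S|P(W\in S)-\gamma_d(S)|\le C\eta .
$$

As $d\to\infty$, the distance thus tends to zero if $d^{3/2}/M\to0$. It stays bounded away from zero, for every choice of regions, if $d^{3/2}/M$ tends to a sufficiently small positive constant.

*Proof.* The upper bound follows from $\|Q\|_2\lesssim\eta$. For the lower bound, take $S=\{|g|^2>d\}$. The cubic part of $Q$ is odd, and so by rotational symmetry

$$
\int_SQ\,d\gamma_d=\frac{\operatorname{tr}V}{2Md}\,E(|G|^2-d)_+\ge c\,\delta. \tag{15}
$$

The conclusion follows from Theorem 4.5. ∎

## 5. Acceptable solutions for the best–fit parameters

### 5.1 The low–count regime

Theorem 4.5 gives no information when $M$ is below $d^{3/2}$. The following bound covers the whole range below $d^2$.

**Lemma 5.1 (Necessary number of counts).** For every $s>0$, $P(\omega(G)\le s)\le(Cs/d)^d$. For $M\le d^2$,

$$
P_{\rm acc}\le\big(C\sqrt M/d\big)^d+Ce^{-c\sqrt d}.
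$$

*Proof.* The set of acceptable parameters is $\Theta=\{\omega\le1\}=J^{1/2}(-K^\circ-a_0)$. By Property 2.2(d), $|\Theta|\le(C/d)^d$. The first statement follows because the Gaussian density is at most one.

For $M\le d$ there is almost surely no solution. For $M>d$, Wagner and Welzl [27] proved that $M$ independent points from any absolutely continuous law contain the origin in their convex hull with probability at most

$$
2^{-(M-1)}\sum_{k=0}^{M-d-1}\binom{M-1}k .
$$

This is at most $e^{-d/18}$ when $M\le3d/2$, by Hoeffding's inequality. It remains to treat the case $n\equiv M-d>M/3$.

The vector $\overline X$ is log–concave, with mean $a_0$ and covariance at most $CI/M$. Property 2.2(c) with $p=\sqrt M$ shows that $|\overline X|\le C_2$, except with probability $e^{-\sqrt M}$.

An acceptable slope has $|\hat a|\le1$, so the positive numbers $f_{\hat a}(X_i)$ then have average at most $1+C_2$. Call a count *regular* if $f_a(X_i)\le6(1+C_2)$. At most $M/6$ counts fail to be regular.

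Fix $\theta\in\Theta$ and put $q=e^{\theta\cdot y}p_\theta$. Since $\sum y_i=0$, the density $p_\theta$ may be replaced by $q$ in (8). For $t>-1$ one has $e^{t/(1+t)}\le1+t$ and $e^{t/(1+t)}(1+t)^{-2}\le2$. These give

$$
\int q\,dy\le1,\qquad \int yy^Tq\,dy\le2I .
$$

Write $q=q_1+q_2$, where $q_1$ is the regular part, and let $m_1,m_2$ be the two masses. By (7) and Property 2.2(d), $q_1\le C^d$.

Bobkov and Chistyakov [5] proved that a sum of $k$ independent vectors in $\mathbb R^d$, with densities at most $L$, has density at most $(e/k)^{d/2}L$. The part of $q^{*n}$ with at least $M/6$ regular factors is therefore bounded by

$$
\sum_{k\ge M/6}\binom nk m_1^{k-1}m_2^{n-k}\Big(\frac ek\Big)^{d/2}C^d\le n\Big(\frac{6e}M\Big)^{d/2}C^d. \tag{16}
$$

By the Cauchy–Binet formula, the determinant in (8) is a sum of $\binom Md$ squared determinants, each involving $d$ of the $y_i$. At least $M/6$ of the other $n$ counts are regular, so their integral is bounded by (16). Moreover,

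$$
\int\det(y_1,\dots,y_d)^2\prod_{i\le d}q(y_i)\,dy_i=d!\,\det\int yy^Tq\,dy\le d!\,2^d .
$$

Since $n\le d^2\le4^d$, the density of $\hat\theta$ on the event $|\overline X|\le C_2$ is at most $(C\sqrt M)^d$ throughout $\Theta$. Integration over $\Theta$ completes the proof. ∎

### 5.2 Probability of an acceptable solution

**Theorem 5.2 (Dimension–free formula).** Under assumption (2), for every dimension $d$, every convex body $K$ and every $M\ge1$,

$$
\left|P_{\rm acc}-P\big(\omega(G)\le\sqrt M\big)\right|\le CM^{-1/4},
$$

where $C$ depends only on $\rho$.

*Proof.* Choose $c_0\le1$ so that $C\sqrt{c_0}\le1/2$ in Lemma 5.1. If $M<c_0d^2$, both probabilities are $\lesssim e^{-c\sqrt d}\lesssim d^{-1/2}\le M^{-1/4}$. If $M\ge c_0d^2$, then $\eta\lesssim M^{-1/4}$, and Corollary 4.6 applies to the set defined by (4). ∎

**Corollary 5.3 (Number of counts required).** The Gaussian width $w=E\,\omega(G)$ satisfies

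$$
cd^2\le w^2\le Cd^2\ln(d+1).
$$

Let $d,M\to\infty$ with $\rho$ fixed. Then $P_{\rm acc}\to0$ if $M/w^2\to0$, and $P_{\rm acc}\to1$ if $M/w^2\to\infty$.

If in addition $\max_K|Z|=o(w)$, the transition is sharp: the same limits hold when $\limsup M/w^2<1$ and $\liminf M/w^2>1$, respectively.

*Proof.* The lower bound on $w$ follows from the first part of Lemma 5.1. For the upper bound,

$$
\omega(g)\le\rho^{-1}\max_{x\in K}\big(-J^{-1/2}g\cdot x\big).
$$

The right side is convex in $g$ and $J^{-1}\le CI$, so Property 2.2(f) applies.

By Theorem 5.2, it is enough to find the limits of the Gaussian probability. The function $\omega$ has Lipschitz constant $\max_K|Z|\lesssim d$, and Gaussian concentration gives the sharp transition. Markov's inequality settles the case $M/w^2\to\infty$.

If $M/w^2\to0$, pass to a subsequence on which $w/d$ either diverges or is bounded. The first case is covered by concentration, and the second by Lemma 5.1. ∎

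### 5.3 Data requirements for specific regions

The following examples have uniform counts and $d\to\infty$. The number $s$ is fixed, values of $M$ are rounded to an integer, and $\Phi$ is the normal distribution function. Each limit follows from Theorem 5.2.

**Example 5.4 (Ball, and optimality of the exponent).** For a ball or an ellipsoid, $\omega(g)=\sqrt{d+2}\,|g|$. Therefore

$$
M=d^2+s\,d^{3/2}\quad\Longrightarrow\quad P_{\rm acc}\to\Phi\big(s/\sqrt2\big).
$$

For $M=d(d+2)$, acceptability is the event $|W|^2\le d$. Here $\operatorname{tr}V\sim d^2$, $E(|G|^2-d)_+\sim\sqrt{d/\pi}$ and $\eta^2\lesssim1/d$. Theorem 4.5 and Equation (15) then give

$$
P_{\rm acc}-P\big(\omega(G)\le\sqrt M\big)=-\frac{1+o(1)}{2\sqrt\pi}\,M^{-1/4}.
$$

The exponent in Theorem 5.2 therefore cannot be improved.

**Example 5.5 (Box).** When each variable has its own range, $K=[-\sqrt3,\sqrt3]^d$ and $\omega(g)=\sqrt3\sum|g_j|$. The variable $\omega(G)$ has mean $d\sqrt{6/\pi}$ and variance $3d(1-2/\pi)$. By the central limit theorem,

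$$
M=\frac6\pi d^2+s\,d^{3/2}\quad\Longrightarrow\quad P_{\rm acc}\to\Phi\left(\frac{\pi s}{6\sqrt{2\pi-4}}\right).
$$

**Example 5.6 (Simplex).** When the variables are fractions of a total, $K$ is a simplex. Then $\omega(G)$ has the law of $\sqrt{(d+1)(d+2)}\,\max_j(\xi_j-\bar\xi)$, where $\xi_0,\dots,\xi_d$ are independent standard normal variables with average $\bar\xi$. The limit law for normal maxima gives

$$
M=d^2\big(2\ln d-\ln\ln d-\ln4\pi+2s\big)\quad\Longrightarrow\quad P_{\rm acc}\to\exp(-e^{-s}).
$$

Together with Example 5.4, this shows that both orders in Corollary 5.3 are attained.

**Example 5.7 (Cone).** A standardized circular cone has its apex at distance $\sqrt{d(d+2)}$ from the origin. Its base is at distance $\sqrt{(d+2)/d}$ and has radius $\sqrt{(d+1)(d+2)/d}$. Hence $\omega(G)/d$ converges in law to $\max(1,\xi)$, with $\xi$ standard normal. If $M/d^2\to\alpha$, then

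$$
P_{\rm acc}\to\begin{cases}0,&\alpha<1,\\ \Phi(\sqrt\alpha),&\alpha>1.\end{cases}
$$

The probability jumps only to $\Phi(1)\simeq0.84$, and then increases gradually. The remaining failures occur at the apex.

**Remark 1 (Algorithm to estimate the number of counts).** For a given region, parent and target probability $p$:

1. Standardize the coordinates and calculate $J$.
2. Simulate $\omega(G)$. For a polytope, the maximum in (4) is attained at a vertex.
3. Take $M$ to be the square of the $p$-quantile of $\omega(G)$, rounded up.

By Theorem 5.2, the exact quantile gives $P_{\rm acc}\ge p-CM^{-1/4}$.

## 6. Discussion and conclusions

For unbinned counts from a linear parent that satisfies (2), the probability of an acceptable solution is determined by one Gaussian maximum over the region. The error of this formula is independent of the dimension and of the shape of the region, and its order $M^{-1/4}$ is the best possible uniform one.

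Acceptability requires more counts than an accurate description of the estimator does. For $d^{3/2}\ll M\ll d^2$, the solution exists with high probability, is positive at every recorded count, and has slopes that are jointly normal in total variation. Nevertheless, with probability tending to one, the fitted model is negative somewhere in the region. In this range a constrained fit, or an extension of the model such as the one proposed for one variable in [8], is almost always needed.

The results do not cover coarse bins, gaps in the data, or parents that vanish on the boundary, which is the case in some of the simulations of [8]. The constants have not been evaluated numerically, and the uniform bound (1) does not replace simulations when $M$ is small.
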